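# History-Dependent Variances Make Optimization by Continuation Globally Convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Training the mean of a Gaussian policy while its variance decreases is a way of optimizing a deterministic policy by continuation. Bolland, Louppe and Ernst, who established this equivalence, suggested letting the variance depend on the history in order to avoid local optima. We ask which local optima can be avoided in this way, and we show that in mixing environments the answer is all of them. There exists a single decreasing sequence of arbitrarily small history-dependent variances, fixed without knowledge of the environment, under which gradient ascent on the mean reaches a globally optimal affine policy from every initialization. This holds in every Lipschitz and uniformly ergodic Markov decision process in which the parameter is identifiable and action noise has some effect. No condition is placed on the shape of the return, and the result holds almost surely for REINFORCE. Conversely, state- and time-dependent variances can fail whatever their size. History-dependent variances can also fail unless their smallest value is allowed to be superexponentially small in terms of their largest.

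## 1 Introduction

Policy-gradient algorithms solve control problems by local search over the parameters of a policy. The return is rarely concave in these parameters, and practitioners count on the randomness of the policy to avoid poor local optima. The usual recipe is to add Gaussian noise to the actions and to reduce it during learning. Two questions arise about this recipe: what the noise does to the objective, and whether reducing it ends at a global optimum.

Bolland et al. (2023) addressed the first question. They defined a continuation of the return by perturbing the policy parameter anew at each time step, with a covariance that may depend on the whole history. For an affine deterministic policy, this continuation equals the return of a Gaussian policy, called the mirror policy. They recommended history-dependent variances for avoiding local optima, and left open how to choose them and what they can achieve. Later work studied the smoothing produced by memoryless noise (Wang et al., 2024) and by reward bonuses (Bolland et al., 2024). Memory is known to matter for some nonlinear objectives (Mutti et al., 2022), whereas it cannot increase the optimal expected return (Derman and Strauch, 1966).

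Known answers to the second question either restrict the landscape or change the algorithm. In the first group, graduated optimization converges globally for a class of functions whose smoothed optima form a well-behaved path (Hazan et al., 2016). Policy gradient converges globally under closure conditions on the policy class (Bhandari and Russo, 2024), or up to an approximation error (Agarwal et al., 2021; Fatkhullin et al., 2023). Closest to our setting, Montenegro et al. (2025) prove that a decreasing variance schedule reaches the optimal deterministic policy under gradient domination. In the second group, one can smooth an exponential transform of the objective (Yi et al., 2026), or optimize over all mixtures of deterministic policies that are each held for several steps (DeWeese and Qu, 2026). One can also leave local search for random search or annealed diffusions (Solis and Wets, 1981; Gelfand and Mitter, 1991).

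In this work, we show that neither concession is needed once the variance has memory. We keep the parameterization, the expected return of the mirror policy as objective, and projected gradient ascent as optimizer. Our first contribution is a universal schedule: one decreasing sequence of variance functions that leads to a global optimum in every environment of a broad class. To our knowledge, it is the first global guarantee for variance annealing in policy gradient that holds for arbitrary Lipschitz landscapes. Our second contribution is a set of counterexamples. They show that memory, an extreme range of variances, and our assumption on the effect of noise cannot be dispensed with. The guarantee is asymptotic and, unlike results under gradient domination, comes with no useful rate.

The schedule does not work by smoothing. Past actions reveal the parameter, so the variance can make future noise depend on it, and noise then serves as a small reward or penalty. The idea of steering learners with vanishing payments comes from game theory (Monderer and Tennenholtz, 2004; Zhang et al., 2023). The idea of passing information through control actions comes from decentralized control (Witsenhausen, 1968; Sandell and Athans, 1974). Three difficulties are specific to our problem: the optimum is unknown, noise may help or hurt, and the variance must decrease at every history.

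Section 2 gives the background, and Section 3 states the convergence theorem. Section 4 builds the schedule, Section 5 presents the counterexamples, and Section 6 concludes. Proofs are in the appendices.

## 2 Theoretical Background

This section fixes the environment, the policies and the optimization procedure.

### 2.1 Markov Decision Processes and Affine Policies

We consider a Markov decision process (MDP) with a Borel state space $\mathcal S\subseteq\mathbb R^{d_S}$ and action space $\mathbb R^{d_A}$. It has an initial distribution $p_0$, a transition kernel $p$, a reward function $|\rho|\le1$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $r_t=\rho(s_t,a_t)$. The history $h_t$ consists of the states up to time $t$ and the actions before time $t$. A function of the history may use the past rewards, which are observed and determined by these states and actions.

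The deterministic policies are affine in the parameter:
$$\mu_\theta(s)=\Phi(s)\theta+b(s),\qquad\theta\in\mathbb R^d,$$
where $\Phi$ and $b$ are measurable and $\Phi(s)$ has rank $d_A$. Let $\Pi(s)$ be the orthogonal projector onto the row space of $\Phi(s)$. The policy $\mu_\theta$ has return $J(\theta)=\mathbb E\sum_t\gamma^tr_t$, action-value function $Q_\theta$, and state transition kernel $P_\theta$. The goal is to maximize $J$ over a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $D>0$.

### 2.2 Optimization by Continuation

A *variance function* $\Lambda$ is a measurable real function of the history with infimum $\Lambda^->0$ and supremum $\Lambda^+<\infty$. Following Bolland et al. (2023), the associated continuation is
$$f_\Lambda(\theta)=\mathbb E\sum_{t\ge0}\gamma^tr_t,\qquad a_t=\mu_{\theta_t}(s_t),\qquad\theta_t=\theta+\sqrt{\Lambda(h_t)}\,\xi_t,$$
where the $\xi_t$ are independent standard Gaussian vectors. It is the return of the mirror policy $\mathcal N(\mu_\theta(s_t),\Lambda(h_t)\Phi(s_t)\Phi(s_t)^T)$. The function $\Lambda$ does not take $\theta$ as an argument.

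**Definition 1.** *A local search on $f_\Lambda$ has a tolerance $\tau\in(0,1]$ and a step size $0<\alpha\le\Lambda^-/(4H^2)$. At a point $x\in\Theta$, it obtains any vector $g$ with $|g-\nabla f_\Lambda(x)|\le\tau/4$ and computes $x^+=\operatorname{proj}_\Theta(x+\alpha g)$. It returns $x$ if $|x^+-x|\le\tau\alpha$. Otherwise it moves to $x^+$ and repeats.*

**Property 2.1.** *The continuation is twice continuously differentiable, with $\|\nabla^2f_\Lambda\|\le2H^2/\Lambda^-$. At each move of a local search, the derivative of $u\mapsto f_\Lambda(x+u(x^+-x))$ is at least $\tau^2\alpha/4$ on $[0,1]$. In particular, the search increases $f_\Lambda$ and terminates.*

A *schedule* is a sequence of variance functions $(\Lambda_k)_{k\ge0}$. Optimization by continuation starts from $x_0\in\Theta$ and lets $x_{k+1}$ be the output of a local search on $f_{\Lambda_k}$ started at $x_k$.

## 3 Global Optimization with History-Dependent Variances

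This section states the assumptions and the main result.

### 3.1 Assumptions

Let $\|\cdot\|_{TV}$ be the norm on signed measures dual to the supremum norm. The value of one noisy action followed by the deterministic policy is
$$U_\theta(s,\lambda)=\mathbb E\,Q_\theta\big(s,\mu_{\theta+\sqrt\lambda\,\xi}(s)\big),\qquad\xi\sim\mathcal N(0,I).$$
We assume the following, for some unknown constant $K\ge1$.

**A1 (Regularity).** For all $s$ and all $x,x'\in\mathbb R^d$,
$$|\rho(s,\mu_x(s))-\rho(s,\mu_{x'}(s))|+\|p(\cdot|s,\mu_x(s))-p(\cdot|s,\mu_{x'}(s))\|_{TV}\le K|x-x'|.$$

**A2 (Mixing).** For each $\theta\in\Theta$, there is a distribution $\nu_\theta$ with $\|P_\theta^t(s,\cdot)-\nu_\theta\|_{TV}\le Ke^{-t/K}$ for all $s$ and $t$.

**A3 (Identifiability).** For each $\theta\in\Theta$, the matrix $\int\Pi\,d\nu_\theta$ is positive definite.

**A4 (Noise has an effect).** For each $\theta\in\Theta$, there is a $\lambda>0$ such that $U_\theta(s,\lambda)\ne U_\theta(s,0)$ on a set of positive $\nu_\theta$-measure.

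Conditions like A1–A3 are common in the analysis of policy gradient. Assumption A4 concerns neither the sign nor the size of the effect. For scalar actions, it fails at $\theta$ only if the advantage is an exactly odd function of $a-\mu_\theta(s)$ in $\nu_\theta$-almost every state.

These assumptions do not restrict the landscape. Up to a positive affine rescaling, any Lipschitz function on $\Theta$ extends to a nonzero, compactly supported Lipschitz function $\rho:\mathbb R^d\to[0,1]$. Use it as the reward of a one-state MDP with $\mu_\theta=\theta$, so that $J=H\rho$. Then A1–A3 are immediate. Assumption A4 holds because the Gaussian averages of $\rho$ are positive and tend to zero as $\lambda\to\infty$.

### 3.2 A Universal Schedule

**Theorem 1.** *Fix $\gamma$, $\Theta$, the affine parameterization, and $\bar v>0$. There exist a schedule $(\Lambda_k)$ and indices $k_1<k_2<\cdots$, depending on nothing else, with the following properties.*

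1. *For every history, $\bar v\ge\Lambda_0(h)>\Lambda_1(h)>\cdots$. Moreover, $\Lambda_k^+\to0$.*
2. *In every MDP satisfying A1–A4, for every $x_0\in\Theta$ and every choice of local searches,*
$$\lim_{j\to\infty}J(x_{k_j})=\max_\Theta J.$$
3. *If in addition $J$ has a unique maximizer $\theta^*$ in $\Theta$, then the whole sequence $x_k$ converges to $\theta^*$.*

The schedule is fixed before learning starts, and each variance function reads only the current episode. The outer loop never compares returns, stores a best parameter, or restarts. Since Definition 1 tolerates gradient errors, no model is needed either.

**Property 3.1.** *Conclusions 2 and 3 of Theorem 1 hold almost surely when each gradient is replaced by a REINFORCE estimate (Williams, 1992) for the mirror policy, with a batch-size rule that does not depend on the MDP.*

## 4 Construction of the Schedule

The schedule is a concatenation of finite blocks called sweeps. We first describe the effect of a sweep and then give its variance functions.

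### 4.1 Sweeps

A sweep has a target $z\in\Theta$. Its continuations are uniformly close to $J$, but each has a low and very steep step along a sphere centered at $z$. The sphere shrinks from one stage to the next. Where $J(\theta)<J(z)$, the step is higher on the inside, and gradient ascent is carried inwards. Where $J(\theta)>J(z)$, it is higher on the outside, and its passage does no harm.

For an integer $N$ and for $i=0,\dots,N$, let
$$w=D/N,\qquad R_i=(N-i)w,\qquad u_i(\theta)=(|\theta-z|-R_i)/w.$$
Note that $u_0\le0$ on $\Theta$ and that $u_{i+1}=u_i+1$. Appendix A defines increasing classes $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ whose union contains every MDP satisfying A1–A4.

**Property 4.1.** *For each integer $K\ge1$, $z\in\Theta$, $\eta>0$ and $\bar v>0$, there exist $N$ with $w\le\eta$ and variance functions $\bar v\ge\Lambda_0>\dots>\Lambda_N$ such that, in every MDP of $\mathcal M_K$, the continuations $f_i=f_{\Lambda_i}$ satisfy the following at every $\theta\in\Theta$.*

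*(a) $|f_i(\theta)-J(\theta)|\le\eta$. Moreover, $J(\theta)\ge J(z)-\eta$ if $|\theta-z|\le2w$.*

*(b) For $i<N$, if $J(\theta)\ge J(z)+\eta$ or $u_i(\theta)\notin(-1,4-1/N]$, then $f_{i+1}(\theta)\ge f_i(\theta)-\eta/N$.*

*(c) If $J(\theta)\le J(z)-\eta$ and $1\le u_i(\theta)\le4-1/N$, then $\langle\nabla f_i(\theta),\theta-z\rangle\le-3|\theta-z|$.*

*(d) $\Lambda_i^-(1+|\nabla f_i(\theta)|)^2\le w$.*

**Property 4.2.** *In an MDP of $\mathcal M_K$, optimization by continuation along such a sweep, started at any $x_0\in\Theta$, ends at a point $x_{N+1}$ with*
$$J(x_{N+1})\ge\max\{J(x_0),J(z)\}-10\eta.$$
*If the set $\{\theta\in\Theta:J(\theta)\ge J(x_0)-10\eta\}$ lies within distance $\varrho$ of some point, then all the points visited lie within distance $3\varrho+3\eta$ of that point.*

A sweep thus does nearly as well as the better of its starting point and its target. Theorem 1 follows by sweeping towards a dense sequence of targets with summable values of $\eta$.

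### 4.2 Closed Form of the Variance Functions

The construction uses integers $m,\ell,N$ and positive numbers $v,\epsilon,T$. Appendix B chooses them in the order $m,v,\ell,\epsilon,N,T$. Let $m'=m+\ell$ and $n=m+3\ell$. Stage $i$ uses
$$\Lambda_i(h_t)=\begin{cases}v&\text{if }t<m\text{ or }t=m',\\[2pt]\hat\lambda+\epsilon X\,\psi\big((|\hat\theta-z|-\hat R)/w\big)&\text{if }t=n,\\[2pt]\delta_i^2:=e^{-T(1+iw)}&\text{otherwise,}\end{cases}\tag{1}$$
where $\psi(u)=\min\{\max\{u/4,0\},1\}$. The statistics $\hat\theta,\hat R,\hat\lambda,X$ of $h_n$ are defined below and do not depend on $i$. A sweep is therefore an ordinary exponential annealing of the base variance $\delta_i^2$, together with one fixed rule at time $n$. The functions (1) are nonincreasing in $i$, and a slight rescaling makes them strictly decreasing.

**Reading the parameter and the stage.** Write $\Pi_t=\Pi(s_t)$. Each action reveals $y_t=\Phi(s_t)^\dagger(a_t-b(s_t))=\Pi_t\theta_t$, where $\dagger$ denotes the pseudoinverse. On the time blocks $\mathcal I_1=[m,m+\ell)$ and $\mathcal I_2=[m+2\ell,n)$, let
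$$G_j=\sum_{t\in\mathcal I_j}\Pi_t,\qquad S_j=\min_{x\in\mathbb R^d}\sum_{t\in\mathcal I_j}|y_t-\Pi_tx|^2.$$
Let $\Omega$ be the event that $G_1,G_2\succeq I$ and $S_1,S_2>0$. Outside $\Omega$, we set $X=0$ and $\hat\lambda=v/2$, so that the variance at time $n$ is $v/2$. On $\Omega$, we set
$$\hat\theta=G_1^{-1}\sum_{t\in\mathcal I_1}y_t,\qquad\hat R=D+1+\frac{\log S_1}T,\qquad\hat\lambda=\frac v4\Big(1+F_\ell\Big(\frac{S_1}{S_1+S_2}\Big)\Big).$$
Here $F_\ell$ is the distribution function of the Beta law with both parameters equal to $(\ell d_A-d)/2$. The statistic $\hat R$ recovers $R_i$ from the size of the past noise, which is how the sphere moves without any variance increasing. The statistic $\hat\lambda$ serves as a uniform random number in $[v/4,v/2]$.

**Orienting the step.** Let $\bar\theta=\operatorname{proj}_\Theta\hat\theta$, and define the importance weights (see Precup et al., 2000)
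$$W_t(x,\lambda)=\Big(\frac v\lambda\Big)^{d_A/2}\exp\Big(\frac{|y_t-\Pi_t\bar\theta|^2}{2v}-\frac{|y_t-\Pi_tx|^2}{2\lambda}\Big).$$
On $\Omega$, we set
$$\hat\Delta=\Big(1-\prod_{t<m}W_t(z,v/2)\Big)\sum_{t<m}\gamma^tr_t,\qquad\hat\kappa=\partial_\lambda W_{m'}(\bar\theta,\hat\lambda)\sum_{t<\ell}\gamma^tr_{m'+t},$$
$$X=\hat\Delta\,\hat\kappa\,e^{-|s_{m'}-s_n|^2}.$$
The factor $\hat\Delta$ estimates $J(\theta)-J(z)$, and $\hat\kappa$ estimates the effect of additional variance. Both are one-sample estimates and are very noisy, but only expectations enter the continuation. There, $\hat\kappa$ is multiplied by the true effect of the variance at time $n$. This produces a positive quadratic form, whether noise helps or hurts.

## 5 Limits of Variance Schedules

This section shows that the main features of Theorem 1 are necessary.

**Theorem 2.** *Fix $\gamma\in(0,1)$. Each statement below holds for a one-state MDP with scalar actions and $\mu_\theta=\theta$. The schedules may be non-monotone, adaptive, and chosen with full knowledge of the MDP.*

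1. *Let $c\in(0,1)$ and $\Theta=[-1,5]$. There is an MDP satisfying A1–A4, with $\max_\Theta J>0$, in which every schedule depending only on time and states gives $J(x_k)\le c\max_\Theta J$ for all $k$, whenever $x_0\le1$.*
2. *Let $C>0$ and $\Theta=[-5,\pi/6]$. There is an MDP satisfying A1–A4, with $\max_\Theta J>0$, in which every history-dependent schedule satisfying*
$$\Lambda_k^+\le C\qquad\text{and}\qquad\Lambda_k^-\ge\exp(-C/\Lambda_k^+)\qquad\text{for all }k$$
*gives $J(x_k)\le\frac12\max_\Theta J$ for all $k$, whenever $x_0\ge0$.*
3. *For the same $\Theta$, there is an MDP satisfying A1–A3, and A4 at all but two parameters, in which the conclusion of statement 2 holds for every schedule.*

The first statement formalizes the familiar loss of narrow optima under Gaussian smoothing (see Wang et al., 2024). The second shows that the tiny base variance in (1) is not merely an artifact of our proof: on this parameter set, any schedule as in Theorem 1 has $\limsup_k\Lambda_k^+\log(1/\Lambda_k^-)=\infty$.

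Memory can also lead the search anywhere else, including to the worst policy.

**Property 5.1.** *For each $z\in\Theta$, there are a schedule satisfying conclusion 1 of Theorem 1 and indices $k_j$ such that $x_{k_j}\to z$, in every MDP satisfying A1–A4 and from every initialization.*

## 6 Conclusion

We have shown that the history-dependent continuations of Bolland et al. (2023) are rich enough for global optimization. One schedule serves all the environments satisfying A1–A4, whereas memoryless schedules can fail even when tuned to the environment. A variance with memory acts as an incentive on the mean. Consequently, being small and decreasing says nothing by itself about where the search goes.

Several questions remain. The schedule performs an exhaustive search, one of its constants comes from a compactness argument, and it is not a practical algorithm. It would be useful to know which structural assumptions allow a moderate range of variances, and whether a recurrent network can learn such variances. Our assumptions also exclude most deterministic dynamics and terminating tasks, for which we do not know whether a universal schedule exists.

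## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22.
- Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72.
- Bolland, A., Louppe, G., and Ernst, D. (2023). Policy gradient algorithms implicitly optimize by continuation. *TMLR*.
- Bolland, A., Lambrechts, G., and Ernst, D. (2024). Behind the myth of exploration in policy gradients. arXiv:2402.00162.
- Derman, C. and Strauch, R. (1966). A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37.
- DeWeese, A. and Qu, G. (2026). Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with k-step policy gradients. arXiv:2605.10909.
- Fatkhullin, I., Barakat, A., Kireeva, A., and He, N. (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*.
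- Gelfand, S. and Mitter, S. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM Journal on Control and Optimization*, 29.
- Hazan, E., Levy, K., and Shalev-Shwartz, S. (2016). On graduated optimization for stochastic non-convex problems. *ICML*.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Monderer, D. and Tennenholtz, M. (2004). K-implementation. *JAIR*, 21.
- Montenegro, A., Mussi, M., Papini, M., and Metelli, A. M. (2025). Convergence analysis of policy gradient methods with dynamic stochasticity. *ICML*.
- Mutti, M., De Santi, R., and Restelli, M. (2022). The importance of non-Markovianity in maximum state entropy exploration. *ICML*.
- Precup, D., Sutton, R., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Sandell, N. and Athans, M. (1974). Solution of some nonclassical LQG stochastic decision problems. *IEEE Transactions on Automatic Control*, 19.
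- Solis, F. and Wets, R. (1981). Minimization by random search techniques. *Mathematics of Operations Research*, 6.
- Wang, T., Herbert, S., and Gao, S. (2024). Mollification effects of policy gradient methods. *ICML*.
- Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8.
- Witsenhausen, H. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6.
- Yi, Z., Pan, C., Shi, G., and Qu, G. (2026). Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
- Zhang, B. H., Farina, G., Anagnostides, I., et al. (2023). Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

## Appendix A. Theoretical Results on Continuations

**Proof of Property 2.1.** Fix a unit vector $\mathbf n$. The law of $(s_0,\theta_0,\dots,s_t,\theta_t)$ under the parameter $\theta+u\mathbf n$ has density $\exp(uZ_t-u^2Y_t/2)$ with respect to its law under $\theta$, where
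$$Z_t=\sum_{t'\le t}\frac{\langle\mathbf n,\xi_{t'}\rangle}{\sqrt{\Lambda(h_{t'})}},\qquad Y_t=\sum_{t'\le t}\frac1{\Lambda(h_{t'})},\qquad\mathbb EZ_t^2=\mathbb EY_t\le\frac{t+1}{\Lambda^-}.\tag{2}$$
Since $Z_t$ is sub-Gaussian, we may differentiate under the expectation. The first two directional derivatives of $\mathbb Er_t$ are $\mathbb E[r_tZ_t]$ and $\mathbb E[r_t(Z_t^2-Y_t)]$. The Hessian bound follows from $\sum_t\gamma^t(t+1)=H^2$.

For a move of length $L=|x^+-x|>\tau\alpha$, the projection inequality gives $\langle g,x^+-x\rangle\ge L^2/\alpha$. The Hessian has norm at most $1/(2\alpha)$. The derivative along the segment is therefore at least
$$L^2/\alpha-\tau L/4-L^2/(2\alpha)\ge\tau^2\alpha/4.$$
The search terminates because $|f_\Lambda|\le H$. $\square$

**Lemma A.1.** *Assume A1.*

*(i) Every variance function satisfies $|f_\Lambda-J|\le KH^2\sqrt{d\Lambda^+}$.*

*(ii) Consider two parameters $\theta,\theta'$ with deterministic variances $\lambda_t,\lambda_t'\ge0$, and let $L=|\theta-\theta'|+\sqrt d\sup_t|\sqrt{\lambda_t}-\sqrt{\lambda'_t}|$. The two laws of $(s_0,\xi_0,\dots,s_t,\xi_t)$ are within $tKL$ in total variation. The two returns from any initial state are within $KH^2L$. In particular, $J$ is $KH^2$-Lipschitz.*

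**Proof.** (i) Telescoping, as in Kakade and Langford (2002), gives
$$f_\Lambda(\theta)-J(\theta)=\sum_t\gamma^t\,\mathbb E\big[Q_\theta(s_t,a_t)-Q_\theta(s_t,\mu_\theta(s_t))\big].$$
By A1, the map $x\mapsto Q_\theta(s,\mu_x(s))$ is $KH$-Lipschitz. Moreover, $\mathbb E|\theta_t-\theta|\le\sqrt{d\Lambda^+}$.

(ii) Replace the $t$ transition kernels one at a time. Each replacement costs at most $K\,\mathbb E|\theta_{t'}-\theta'_{t'}|\le KL$. Changing the action in the reward costs another $KL$, so the expected rewards at time $t$ differ by at most $(t+1)KL$. $\square$

Let $\kappa_\theta=\partial_\lambda U_\theta$ and
$$B_\theta(\lambda)=\iint e^{-|s-s'|^2}\kappa_\theta(s,\lambda)\,\kappa_\theta(s',\lambda)\,d\nu_\theta(s)\,d\nu_\theta(s').$$
The class $\mathcal M_K$ consists of the MDPs that satisfy A1 and A2 with constant $K$ and for which, at every $\theta\in\Theta$,
$$\int\Pi\,d\nu_\theta\succeq I/K\qquad\text{and}\qquad\int_1^2B_\theta(\lambda)\,d\lambda\ge1/K.$$

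**Lemma A.2.** *Every MDP satisfying A1–A4 belongs to some $\mathcal M_K$. For each $K$ and $v>0$, there is a $\beta>0$ such that, in every MDP of $\mathcal M_K$ and at every $\theta\in\Theta$,*
$$\beta_\theta:=\frac4v\int_{v/4}^{v/2}B_\theta(\lambda)\,d\lambda\ge\beta.$$

**Proof.** The formula
$$U_\theta(s,\lambda)=\int Q_\theta(s,\mu_{\theta+x}(s))\,(2\pi\lambda)^{-d/2}e^{-|x|^2/(2\lambda)}\,dx\tag{3}$$
extends $U_\theta(s,\cdot)$ holomorphically to $\operatorname{Re}\lambda>0$, with $|U_\theta|\le H(|\lambda|/\operatorname{Re}\lambda)^{d/2}$. By Cauchy's estimates, $\kappa_\theta(s,\cdot)$ and $B_\theta$ are holomorphic there and obey local bounds depending only on $d$ and $\gamma$.

For real $\lambda$, the number $B_\theta(\lambda)$ is a Gaussian average of the squared modulus of the Fourier transform of the measure $\kappa_\theta(\cdot,\lambda)\nu_\theta$. It is thus nonnegative, and it vanishes only if $\kappa_\theta(\cdot,\lambda)=0$ $\nu_\theta$-almost everywhere.

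Suppose that $\int_1^2B_\theta=0$. Then $B_\theta\equiv0$ by analyticity. By Fubini's theorem and continuity at $\lambda=0$, the function $U_\theta(s,\cdot)$ is constant on $[0,\infty)$ for $\nu_\theta$-almost every $s$. This contradicts A4, so $\int_1^2B_\theta>0$.

By Lemma A.1, $\|\nu_\theta-\nu_{\theta'}\|_{TV}\le2Ke^{-t/K}+tK|\theta-\theta'|$ for all $t$, so $\nu_\theta$ is continuous in $\theta$. By the same lemma and A1, the first factor in (3) is Lipschitz in $\theta$, uniformly in $(s,x)$. Hence $\int\Pi\,d\nu_\theta$ and $\int_1^2B_\theta$ are continuous on the compact set $\Theta$, which proves the first claim.

For the second claim, consider all holomorphic functions $B$ on the half-plane that obey the local bounds above, are nonnegative on $(0,\infty)$, and satisfy $\int_1^2B\ge1/K$. This family is compact by Montel's theorem. On it, the functional $B\mapsto\frac4v\int_{v/4}^{v/2}B$ is continuous, and it is positive by the identity theorem. It therefore has a positive lower bound. $\square$

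## Appendix B. Theoretical Results on Sweeps

**Proof of Property 4.1.** All constants and limits below are uniform over the MDPs of $\mathcal M_K$, over $\theta\in\Theta$, and over the stages $i$.

*Step 1: choice of $m$ and $v$.* Choose $m\ge1$ and $v\le\bar v$ such that
$$\gamma^mH\le\eta/8\qquad\text{and}\qquad KH^2\sqrt{dv}\le\eta/8.$$
Let $\beta$ be given by Lemma A.2.

For $x,\bar\theta\in\Theta$ and $\lambda\in[v/4,v/2]$, the exponent in $W_t(x,\lambda)$ is at most $-|y_t|^2/(2v)+O(1+|y_t|)$. Thus $W_t$ and $\partial_\lambda W_t$ are bounded and Lipschitz in $(y_t,x,\bar\theta)$. It follows that $|X|\le M$ on all histories, for a constant $M$ independent of $\ell,\epsilon,N,T$. It also follows that, for fixed states and $\hat\lambda$, the statistic $X$ is Lipschitz in $\bar\theta$, in $y_0,\dots,y_{m-1},y_{m'}$, and in the two reward sums.

Before time $n$, the variances in (1) are deterministic. Let $\mathbb P_{\theta,\delta}$ be the law of
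$$\omega=(s_0,\xi_0,\dots,s_{n-1},\xi_{n-1},s_n)$$
when the base variance is $\delta^2$. On the two blocks, $y_t=\Pi_t\theta+\delta\Pi_t\xi_t$. Therefore
$$\hat\theta=\theta+\delta\zeta,\qquad S_j=\delta^2\chi_j,$$
where $\zeta$ and $\chi_j$ are computed like $\hat\theta$ and $S_j$, with $\Pi_t\xi_t$ in place of $y_t$. Hence $\zeta$, $\chi_j$, $\Omega$ and $\hat\lambda$ are functions of $\omega$ alone. We use these expressions to define $\Omega,\hat\theta,\hat\lambda$ and $X$ also for $\delta=0$, in which case $\bar\theta=\theta$. At stage $i$, we have $\hat R=R_i+T^{-1}\log\chi_1$.

*Step 2: choice of $\ell$.* In this step, expectations are under $\mathbb P_{\theta,0}$, and $\ell>\max\{d,2K\}$. Let $\hat\Delta$, $\hat\kappa(\lambda)$ and $X(\lambda)$ denote the statistics computed with $\bar\theta=\theta$ and a fixed $\lambda$ in place of $\hat\lambda$, without restriction to $\Omega$.

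The product of the weights $W_t(z,v/2)$ is then an exact likelihood ratio. So $\mathbb E\hat\Delta$ is the $m$-step return with parameter $\theta$ and variance $v$, minus the $m$-step return with parameter $z$ and variance $v/2$. Step 1 and Lemma A.1 give
$$|\mathbb E\hat\Delta-(J(\theta)-J(z))|\le\eta/2.\tag{4}$$

Let $\Omega_0=\{G_1,G_2\succeq I\}$. Since $\delta=0$, the $\xi_t$ of the two blocks are independent of all the other coordinates of $\omega$. Given these other coordinates, on $\Omega_0$, the variables $\chi_1$ and $\chi_2$ are independent chi-square variables with $\ell d_A-d$ degrees of freedom. Thus $\Omega=\Omega_0$ almost surely, $\hat\lambda$ is conditionally uniform on $[v/4,v/2]$, and
$$\mathbb E[X\kappa_\theta(s_n,\hat\lambda)]=\frac4v\int_{v/4}^{v/2}\mathbb E\big[\mathbf 1_{\Omega_0}X(\lambda)\kappa_\theta(s_n,\lambda)\big]\,d\lambda.$$
We make four successive replacements in the integrand, all of whose factors are bounded independently of $\ell$.

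- Drop the indicator. By A2, each entry $\varphi$ of $\Pi-\int\Pi\,d\nu_\theta$ satisfies $|\mathbb E[\varphi(s_t)\varphi(s_{t'})]|\le4Ke^{-|t-t'|/K}$ within a block. Chebyshev's inequality and $\int\Pi\,d\nu_\theta\succeq I/K$ then give $\mathbb P(\Omega_0^c)=O(1/\ell)$.
- Condition on the past up to $s_{m+2\ell}$, and replace the law of $s_n$ by $\nu_\theta$. The error is $O(e^{-\ell/K})$.
- Condition on the past up to $s_{m'}$, and replace $\hat\kappa(\lambda)$ by $\kappa_\theta(s_{m'},\lambda)$. Given also $a_{m'}$, the reward sum has mean within $\gamma^\ell H$ of $Q_\theta(s_{m'},a_{m'})$. Moreover, the conditional mean of $W_{m'}(\theta,\lambda)Q_\theta(s_{m'},a_{m'})$ is $U_\theta(s_{m'},\lambda)$, and this identity may be differentiated in $\lambda$. The error is $O(\gamma^\ell)$.
- Condition on the past up to $s_m$, and replace the law of $s_{m'}$ by $\nu_\theta$. The error is $O(e^{-\ell/K})$.

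The integrand has become $B_\theta(\lambda)\,\mathbb E\hat\Delta$. We can therefore fix $\ell$ such that
$$\big|\mathbb E[X\kappa_\theta(s_n,\hat\lambda)]-\beta_\theta\,\mathbb E\hat\Delta\big|\le\beta\eta/8.\tag{5}$$

*Step 3: choice of $\epsilon$.* Define $U_{\theta,\delta}$ like $U_\theta$, but with the action-value function of the policy of constant variance $\delta^2$. By the analogue of (3), its first two derivatives in $\lambda$ are bounded on $[v/8,v]$ by a constant $C_1$ independent of $\delta$. Choose $\epsilon>0$ with
$$\epsilon M\le v/8,\qquad\epsilon MC_1\le\eta,\qquad\epsilon M^2C_1\le\beta\eta/8.$$
The variance at time $n$ then lies in $[v/8,v]$. For $q\in[0,1]$, let
$$\Gamma(\theta,q)=\mathbb E_{\theta,0}\Big[\sum_{t<n}\gamma^tr_t+\gamma^nU_\theta(s_n,\hat\lambda+\epsilon Xq)\Big].$$
We have $\partial_q\Gamma=\gamma^n\epsilon\,\mathbb E_{\theta,0}[X\kappa_\theta(s_n,\hat\lambda+\epsilon Xq)]$, so $|\partial_q\Gamma|\le\eta$. By (5) and the choice of $\epsilon$, the last expectation is within $\beta\eta/4$ of $\beta_\theta\,\mathbb E\hat\Delta$. With $c_0=\gamma^n\epsilon\beta\eta/4$, inequality (4) yields
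$$\begin{aligned}\partial_q\Gamma&\ge c_0&&\text{if }J(\theta)\ge J(z)+\eta,\\\partial_q\Gamma&\le-c_0&&\text{if }J(\theta)\le J(z)-\eta.\end{aligned}\tag{6}$$

*Step 4: choice of $N$.* We separate the dependence on the parameter through $\psi$ from the rest. On $\Omega$, let
$$\hat u_i(x)=\big(|x+\delta_i\zeta-z|-R_i-T^{-1}\log\chi_1\big)/w,$$
and let $\hat u_i=0$ elsewhere. Define
$$\tilde f_i(\theta,x)=\mathbb E_{\theta,\delta_i}\Big[\sum_{t<n}\gamma^tr_t+\gamma^nU_{\theta,\delta_i}\big(s_n,\hat\lambda+\epsilon X\psi(\hat u_i(x))\big)\Big].$$
The variance equals $\delta_i^2$ after time $n$, so $f_i(\theta)=\tilde f_i(\theta,\theta)$.

The integrand is bounded by $H$, and $\mathbb P_{\theta,\delta}$ is $nK$-Lipschitz in $\theta$ in total variation. For fixed $\omega$ and $x$, the integrand is Lipschitz in $\theta\in\mathbb R^d$, by A1, Lemma A.1 and Step 1. Hence $\tilde f_i(\cdot,x)$ is Lipschitz with a constant $M_1$ **independent of $N$, $T$, $i$ and $x$**. In its second argument, $\tilde f_i$ is $\eta/(4w)$-Lipschitz. In particular,
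$$|\nabla f_i|\le M_1+\eta/(4w).\tag{7}$$
Choose $N$ so large that
$$c_0/(4w)\ge M_1+5\qquad\text{and}\qquad2wKH^2\le\eta.$$
The second condition also gives $w\le\eta$.

*Step 5: choice of $T$.* Let $T\to\infty$, so that $\delta_i^2\le e^{-T}\to0$. By Lemma A.1, $\mathbb P_{\theta,\delta_i}\to\mathbb P_{\theta,0}$ in total variation. By the same lemma and (3), $U_{\theta,\delta_i}$ and its derivative in $\lambda$ converge uniformly to $U_\theta$ and $\kappa_\theta$ on $\mathcal S\times[v/8,v]$.

Under $\mathbb P_{\theta,0}$, we have $\mathbb E[\mathbf 1_\Omega|\zeta|^2]\le d$, and $\chi_1$ has a fixed chi-square law given $\Omega$. Hence $\delta_i\zeta$, $T^{-1}\log\chi_1$ and $\hat u_i(\theta)-u_i(\theta)$ tend to zero in probability on $\Omega$. The rewards and $X$ also converge in probability to their values at $\delta=0$. All integrands are bounded, so
$$f_i(\theta)\to\Gamma\big(\theta,\psi(u_i(\theta))\big).\tag{8}$$

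Consider the limit of $f_{i+1}(\theta)-f_i(\theta)$ given by (8). By (6), it is nonnegative if $J(\theta)\ge J(z)+\eta$. It is zero if $u_i(\theta)\le-1$. It is at least $-\eta/(4N)$ if $u_i(\theta)>4-1/N$, because $|\partial_q\Gamma|\le\eta$. For large $T$, (b) therefore holds with $\eta/(2N)$ in place of $\eta/N$.

Now let $\theta$ satisfy the conditions of (c), and let $\mathbf n=(\theta-z)/|\theta-z|$. Note that $|\theta-z|\ge w$. For each $\omega$, the function $\psi(\hat u_i(\cdot))$ has a one-sided derivative at $\theta$ in the direction $\mathbf n$, bounded by $1/(4w)$. When $\omega\in\Omega$ and $0<\hat u_i(\theta)<4$, with $\delta_i|\zeta|<w$, this derivative equals
$$\frac1{4w}\Big\langle\mathbf n,\frac{\theta+\delta_i\zeta-z}{|\theta+\delta_i\zeta-z|}\Big\rangle.$$
Since $1\le u_i(\theta)\le4-1/N$, it converges in probability to $1/(4w)$ on $\Omega$. By dominated convergence, $\tilde f_i(\theta,\cdot)$ has a one-sided derivative at $\theta$ in the direction $\mathbf n$, which converges to $\partial_q\Gamma(\theta,\psi(u_i(\theta)))/(4w)$. With Step 4 and (6),
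$$\langle\nabla f_i(\theta),\mathbf n\rangle\le M_1-\frac{c_0}{4w}+o(1)\le-5+o(1).$$
For large $T$, (c) therefore holds with $-4$ in place of $-3$.

For large $T$, all variances are at most $v$, so Lemma A.1 and the choices of $v$ and $N$ give (a). Finally, (7) and $\Lambda_i^-\le e^{-T}$ give (d) with $w/2$ in place of $w$. Fix $T$ for which all these statements hold.

*Step 6: strict decrease.* Multiply $\Lambda_i$ by a factor $c\in[1/2,1]$. The Kullback–Leibler divergence between the new and old trajectory laws up to time $t$ is at most $(t+1)\frac d2(c-1-\log c)$. By Pinsker's inequality, $f_{c\Lambda_i}\to f_{\Lambda_i}$ as $c\to1$, uniformly on $\mathbb R^d$ and over all MDPs. The Hessians remain bounded by Property 2.1, so Taylor's formula shows that the gradients also converge uniformly.

We may thus multiply the $\Lambda_i$ by strictly decreasing factors that are at most one and close to one. Statement (a) is unaffected, and the margins left in Step 5 preserve (b), (c) and (d). $\square$

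**Proof of Property 4.2.** Stage $i$ is the local search on $f_i$. It starts at $x_i$ and returns $x_{i+1}$, and we count both points as visited in this stage. Let $\mathcal Z=\{\theta\in\Theta:J(\theta)>J(z)-\eta\}$.

By (d), every gradient estimate satisfies $\alpha|g|\le w$ and $\alpha|g|^2\le w$. A move thus changes $u_i$ by at most one. Suppose that $x\notin\mathcal Z$ and $1\le u_i(x)\le4-1/N$. By (c), $\langle g,x-z\rangle\le-2|x-z|$. Since the projection is nonexpansive and $|x-z|\ge w$,
$$|x^+-z|^2\le|x-z|^2-4\alpha|x-z|+\alpha w\le|x-z|^2-3\alpha|x-z|.$$
Hence $|x^+-z|\le|x-z|-3\alpha/2$. The search does not stop at $x$, and it moves closer to $z$. This gives two facts.

- **(F1)** If the output of stage $i$ is outside $\mathcal Z$, it has $u_i<1$ or $u_i>4-1/N$.
- **(F2)** If stage $i$ starts with $u_i<2$, then, as long as $\mathcal Z$ is not visited, every point visited in a stage $j\ge i$ has $u_j<2$. Indeed, the inequality is preserved within a stage, and by (F1) the output has $u_j<1$, hence $u_{j+1}<2$.

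We claim that every point $y$ visited in stage $i$ satisfies
$$J(y)\ge J(z)-6\eta\qquad\text{or}\qquad u_i(y)<2.\tag{9}$$
If $\mathcal Z$ has not been visited up to and including $y$, this follows from (F2) and $u_0\le0$. Otherwise, let $i_0$ be the stage of the last such visit. By ascent and (a), all subsequent points of stage $i_0$ have $J\ge J(z)-3\eta$. This settles the case $i_0=i$.

If $i_0<i$, we obtain $f_{i_0+1}(x_{i_0+1})\ge J(z)-4\eta$. If some stage $j$ with $i_0<j<i$ returns a point with $u_j<1$, then (F2) gives $u_i(y)<2$. If not, (F1) shows that all these outputs have $u_j>4-1/N$. Ascent and (b) then give $f_i(y)\ge J(z)-5\eta$, and (a) proves (9).

At the last stage, $u_N(y)<2$ means $|y-z|<2w$. Hence (9) and (a) give $J(x_{N+1})\ge J(z)-6\eta$. Two cases remain.

*Case $J(x_0)\ge J(z)+4\eta$.* We show by induction that every point of stage $i$ has $f_i\ge J(x_0)-\eta-i\eta/N$. This holds for $i=0$ by (a) and ascent. If it holds at stage $i$, then $J\ge J(x_0)-3\eta\ge J(z)+\eta$ throughout that stage, so (b) applies to its output. All the points visited thus have $J\ge J(x_0)-3\eta$, and both conclusions follow.

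*Case $J(x_0)<J(z)+4\eta$.* Here $J(z)-6\eta\ge J(x_0)-10\eta$, which gives the first conclusion. For the second, note that $z$ belongs to the superlevel set of the statement. Let $i_1$ be the first stage whose output has $u_{i_1}>-1$. Such a stage exists because $u_N\ge0$. By (a) and (b), all the points visited up to the end of stage $i_1$ have $J\ge J(x_0)-3\eta$, so they belong to the superlevel set. Therefore
$$R_{i_1}<|x_{i_1+1}-z|+w\le2\varrho+w.$$
By (9), each later point either belongs to the superlevel set or lies within $R_{i_1}+2w\le2\varrho+3w$ of $z$. The conclusion follows from $w\le\eta$. $\square$

## Appendix C. Theoretical Results on Schedules

**Proof of Theorem 1.** Let $(z_j)_{j\ge1}$ visit each point of a countable dense subset of $\Theta$ infinitely often. Build the $j$-th sweep by Property 4.1 with $K=j$, $z=z_j$ and $\eta=2^{-j}$. The first sweep has variance bound $\bar v$. Each later sweep has as bound half the infimum of the last variance function of the preceding sweep. The concatenation of these sweeps satisfies conclusion 1. Let $k_j$ be the number of stages in the first $j$ sweeps.

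By Lemma A.2, an MDP satisfying A1–A4 belongs to $\mathcal M_j$ for all large $j$. For such $j$ and all $j'\ge j$, repeated use of Property 4.2 gives
$$J(x_{k_{j'}})\ge J(z_j)-20\cdot2^{-j}.$$
Conclusion 2 follows because $J$ is continuous and every tail of $(z_j)$ is dense.

Suppose that the maximizer is unique. By compactness, the sets $\{\theta\in\Theta:J(\theta)\ge J(x_{k_{j-1}})-10\cdot2^{-j}\}$ lie within distances $\varrho_j\to0$ of $\theta^*$. The second part of Property 4.2 gives conclusion 3. $\square$

**Proof of Property 3.1.** Draw a horizon $\mathsf T$ with $\mathbb P(\mathsf T=t)=(1-\gamma)\gamma^t$, run the mirror policy with parameter $x$, and set
$$\hat g=H\,r_{\mathsf T}\sum_{t\le\mathsf T}\frac{y_t-\Pi_tx}{\Lambda(h_t)}.$$
The sum is the score of the observed actions, so $\mathbb E\hat g=\nabla f_\Lambda(x)$. Its terms are martingale differences, so $\mathbb E|\hat g|^2\le d_AH^3/\Lambda^-$.

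At the $l$-th gradient evaluation of the whole run, average $\lceil16\,l^2d_AH^3/(\tau^2\Lambda^-)\rceil$ independent copies of $\hat g$. By Chebyshev's inequality, the error exceeds $\tau/4$ with conditional probability at most $l^{-2}$. By the Borel–Cantelli lemma, this happens almost surely only finitely often. After the last such event, the current search terminates and all later searches satisfy Definition 1. The proof of Theorem 1 uses only the sweeps beyond an arbitrary index, from an arbitrary starting point, so it applies. $\square$

**Proof of Property 5.1.** Use the schedule of Theorem 1, with every target equal to $z$ and with $\hat\Delta$ replaced by the constant $-1$. Steps 1–3 of Appendix B now give $\partial_q\Gamma\le-c_0$ on all of $\Theta$. Steps 4–6 give (d), as well as (c) without its condition on $J$. Facts (F1) and (F2) therefore hold with $\mathcal Z=\emptyset$. For all large $j$, the $j$-th sweep ends with $u_N<1$, so $|x_{k_j}-z|<w\le2^{-j}$. $\square$

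## Appendix D. Description of the Counterexamples

**Proof of Theorem 2.** In a one-state MDP with $\mu_\theta=\theta$, we have $J=H\rho$. Assumptions A2 and A3 hold trivially, and A1 holds when $\rho$ is Lipschitz. Assumption A4 holds at $\theta$ exactly when $\rho_\lambda(\theta)=\mathbb E\rho(\theta+\sqrt\lambda\xi)$ is not constant in $\lambda$. By Property 2.1, a local search cannot move to the right past a point where $f_\Lambda'<0$, nor to the left past a point where $f_\Lambda'>0$.

*Statement 1.* Let
$$\rho(a)=c\,(1-|a|)_++(1-4|a-4|/c)_+.$$
Assumption A4 holds as in Section 3.1. The derivative $\rho_\lambda'(1)$ has the sign of
$$\int_0^\infty u\,\big(\rho(1+u)-\rho(1-u)\big)\,e^{-u^2/(2\lambda)}\,du.$$
On $u>0$, the function $u\rho(1+u)$ is supported in $u>2$ and has integral $3c/4$. The function $u\rho(1-u)$ is supported in $u\le2$ and has integral $c$. The displayed integral is therefore at most $e^{-2/\lambda}(3c/4-c)<0$, for every $\lambda>0$.

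A variance that depends only on time and states is here a deterministic sequence $(\lambda_t)$. Thus $f_\Lambda'(1)=\sum_t\gamma^t\rho_{\lambda_t}'(1)<0$. The iterates stay in $[-1,1]$, where $J\le cH$, whereas $J(4)=H$.

*Statement 2.* Let $L=\max\{1,\sqrt{2C}\}$, $\varphi(a)=(1-|a-L-1|)_+$ and $\varepsilon=e^{-C/2}/(2H)$. Let
$$\rho(a)=\tfrac12\big(\sin a+\varepsilon\varphi(a)\big).$$
The Gaussian average of the sine is $e^{-\lambda/2}\sin\theta$, while that of $\varphi$ is positive and of order $\lambda^{-1/2}$ as $\lambda\to\infty$. Hence $\rho_\lambda(\theta)$ is eventually positive and tends to zero, which proves A4.

For any variance function, conditioning on $h_t$ gives
$$2f_\Lambda(\theta)=\sin\theta\sum_t\gamma^t\,\mathbb E_\theta e^{-\Lambda(h_t)/2}+\varepsilon\sum_t\gamma^t\,\mathbb E_\theta\varphi(a_t).\tag{10}$$
At $\theta=0$, the first term has derivative at least $He^{-\Lambda^+/2}$. For the second term, we use (2), the Cauchy–Schwarz inequality, and the Gaussian tail bound $\mathbb P_0(a_t\ge L)\le e^{-L^2/(2\Lambda^+)}$. If $\Lambda^-\ge e^{-C/\Lambda^+}$, they give
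$$\Big|\frac d{d\theta}\mathbb E_\theta\varphi(a_t)\Big|_{\theta=0}=|\mathbb E_0[\varphi(a_t)Z_t]|\le e^{-L^2/(4\Lambda^+)}\sqrt{\frac{t+1}{\Lambda^-}}\le\sqrt{t+1}.$$
If also $\Lambda^+\le C$, then $2f_\Lambda'(0)\ge He^{-C/2}-\varepsilon H^2>0$. The iterates stay in $[0,\pi/6]$. On $\Theta$ we have $J(\theta)=\frac H2\sin\theta$, so $J(x_k)\le H/4$, whereas $J(-3\pi/2)=H/2$.

*Statement 3.* Take $\varepsilon=0$ in the previous example. Assumption A4 fails only where $\sin\theta=0$, that is, at $-\pi$ and $0$. By (10), $f_\Lambda'(0)>0$ for every variance function, and the same conclusion follows. $\square$
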